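# Beyond perfect information: Maximal chains of strategies, from exponential time to the continuum hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maximal chains of strategies were proposed as a substitute for admissible strategies in games that have too few of them. Under imperfect information there may be no admissible strategy at all, even for reachability. We study whether chains fill this gap, for pure strategies in parity games on finite graphs. The answer depends on whether the antagonist observes the protagonist's actions.

Suppose that he does. Then, however little the protagonist observes, every finite memory strategy is below a chain that is maximal among chains of finite memory strategies and is realized by an automaton with resettable counters. Such an automaton can be computed in exponential time, and this task is ExpTime-hard. For arbitrary strategies we characterize the maximal chains, and show that it is decidable whether every strategy is below one.

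If he does not observe the actions, there is a two-state game for which no such automaton exists, and which has a maximal chain if and only if the continuum hypothesis holds.

## 1 Introduction

Reactive synthesis asks for a winning strategy in a game on a finite graph. When there is none, one can still ask for a strategy that is *admissible*, meaning that no other strategy does as well against every behaviour of the environment and better against some. Berwanger [6] justified this criterion for win/lose games of perfect information, where every strategy is below an admissible one.

Neither assumption can be dropped. With three payoffs, a strategy may admit an endless sequence of improvements and no admissible one [8]. Under imperfect information, a reachability game may have no admissible strategy whatsoever [7]. Basset, Jecker, Pauly, Raskin and Van den Bogaard [4] responded to the first failure by treating a *maximal chain* of improvements as the rational object. In generalised safety/reachability games of perfect information, they place every finite memory strategy below an admissible strategy or a maximal *uniform* chain, which is one described by an automaton with a parameter. For arbitrary strategies, they give a sufficient condition for maximal chains to exist and an example where they do not.

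This leaves the reach of the proposal unclear. Does it provide a rational behaviour where admissibility provides none? Can one tell from a game whether chains suffice?

**Our contributions.** We consider pure strategies in finite parity games with an imperfectly informed protagonist. We call a game *monitored* if the antagonist sees the protagonist's actions. This class also captures finitely many ω-regular payoffs, Pareto comparison of several objectives, and actions observed with a fixed delay.

For monitored games we answer both questions positively.

- Above any finite memory strategy, a maximal uniform chain can be computed in exponential time (Theorem 21). This is already the complexity of deciding the winner, and we give a matching hardness result (Proposition 23). Our automata extend those of [4] by having several counters, which may be reset.
- Every maximal directed set of arbitrary strategies is determined by a single labelled tree. It has a cofinal chain exactly when a certain set of branches is closed (Theorem 16). Consequently, it is decidable whether every strategy is below a maximal chain (Theorem 24).

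Monitoring is essential. Against an antagonist who does not see the actions, repeated matching pennies has a maximal chain if and only if the continuum hypothesis holds (Theorem 6), and it has no maximal uniform chain (Proposition 8). Replacing chains by directed sets gives no constructive remedy, since maximal ones can encode ultrafilters (Proposition 7). A single pair of indistinguishable actions suffices for the first two phenomena, which yields a dichotomy (Corollary 22).

**Related work.** Admissibility under imperfect information was investigated by Brenguier, Pauly, Raskin and Sankur [7]. For concurrent games see [3], and for applications to synthesis see [9]. Pauly [16] showed that one can decide dominance between two *given* uniform chains, also under imperfect information. He did not address the existence of maximal ones. Comparing strategies on fixed input sequences, as in Section 3, is the approach of remorse-free dominance [11] and good-enough synthesis [1]. Independence from ZFC has appeared in automata theory before, for instance in [13].

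Several of our tools have precedents. Lemma 10 adapts the description of dominance by values from [4, 7, 8], and the restarts of Subsection 4.3 develop the construction of preadmissible strategies in [4]. Approximating parity conditions by counters with resets goes back to [5]. Lemma 5 uses Gold's identification by enumeration [14]. The diagonal argument in Theorem 16 is the one showing that first countable hemicompact spaces are locally compact [2].

## 2 Background

### 2.1 Games with imperfect information

A *game* $\mathcal G=\langle Q,B_0,A,E,O,\delta,\chi\rangle$ consists of:

- finite non-empty sets $Q$ of states, $B_0\subseteq Q$ of initial states, $A$ of actions of the protagonist, $E$ of moves of the antagonist, and $O$ of observations;
- a transition function $\delta:Q\times A\times E\to O\times Q$;
- a priority function $\chi:Q\to\{0,\dots,|Q|\}$.

The antagonist picks the initial state. In each round, an action and a move determine an observation and the next state. A play is *won* if the largest priority occurring infinitely often is even, and *lost* otherwise.

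**Strategies.** A *strategy*, without qualification, is a function $\sigma:(AO)^*\to A$. It has *finite memory* if it is realized by a finite automaton whose states are labelled by actions and whose transitions read observations.

The antagonist sees actions through a *signal map* $s:A\to Z$. A strategy of his consists of an initial state and a function $Z^+\to E$, which is applied to the signals of all actions up to and including the current one. The game is *monitored* if $s$ is injective. The antagonist is *oblivious* if $s$ is constant.

**Dominance relation.** Let $W(\sigma)$ be the set of antagonist strategies against which $\sigma$ wins. If $W(\sigma)\subseteq W(\tau)$, we write $\sigma\preceq\tau$ and say that $\tau$ *dominates* $\sigma$, or that $\sigma$ is *below* $\tau$. The admissible strategies are the maximal ones.

**Example 1** (compare [7, Example 9]). The protagonist observes nothing, and may wait or fire. The game starts in state $u$. Whenever she waits, the antagonist may move from $u$ to $v$, where the game stays until she fires. She wins if her first shot occurs in $v$. Let $s_t$ fire in round $t$. Then $s_0\prec s_1\prec\cdots$, while never firing wins nothing. No strategy is admissible.

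**The scope of monitored games.** The following reductions preserve the dominance relation.

For several ω-regular objectives, take one copy of the game per objective, form its product with a deterministic parity automaton for that objective, and let the antagonist secretly choose a copy. Dominance then means dominance for every objective. A payoff function with finitely many values and ω-regular level sets is handled by using the objectives "the payoff is at least $j$".

If the antagonist learns each action $k$ rounds late, let him choose his moves $k$ rounds in advance, and store them in the hidden state. The case $k=1$ is that of simultaneous moves with public actions.

Finally, none of our proofs changes if the available actions depend on the last observation. Turn-based games are therefore covered too.

### 2.2 Order theory

In a quasi-ordered set, a *chain* is a non-empty totally ordered subset. Following [4], we write $C\sqsubseteq C'$ if each member of $C$ is below a member of $C'$. A chain $C$ is *maximal* if $C\sqsubseteq C'$ implies $C'\sqsubseteq C$ for all chains $C'$. A subset $C\subseteq D$ is *cofinal* in $D$ if $D\sqsubseteq C$. Every chain has a cofinal, strictly increasing, ordinal-indexed subchain, so these notions agree with those of [4].

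A non-empty set is *directed* if any two members have a common upper bound in it. Maximality of directed sets refers to inclusion. A property holds for *all large* members of a directed set if it holds for all members above some fixed member.

**Lemma 2.** *A countable chain is maximal if and only if it is cofinal in every directed set containing it.*

*Proof.* Let $C=\{\sigma_n\mid n\in\mathbb N\}$ be maximal, let $D\supseteq C$ be directed, and let $\tau\in D$. Choose $\tau\preceq\tau_0\preceq\tau_1\preceq\cdots$ in $D$ with $\sigma_n\preceq\tau_n$. By maximality, $\tau$ is below a member of $C$. For the converse, note that $C\sqsubseteq C'$ makes $C\cup C'$ directed. ∎

### 2.3 Automata

**Definition 3.** A *parameterized automaton* consists of two finite strategy automata $\mathcal M_1,\mathcal M_2$, a map from the states of $\mathcal M_1$ to those of $\mathcal M_2$, and finitely many counters. Each transition of $\mathcal M_1$ increments, resets or leaves unchanged each counter.

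For a parameter $n$, it realizes the following strategy $\tau_n$: run $\mathcal M_1$ with the counters starting at $0$, and pass permanently to the corresponding state of $\mathcal M_2$ as soon as a counter has value $n$.

If $\tau_0\preceq\tau_1\preceq\cdots$, we speak of a *uniform chain*. It is a *maximal uniform chain* if it is maximal among chains of finite memory strategies.

The automata of [4] correspond to one counter that is never reset. We allow constant chains, so admissible finite memory strategies are included.

We use the following classical results.

- **(A1)** The monadic second-order (MSO) theory of a full finitely branching tree is decidable, and MSO-definable sets of labellings are effectively regular [17].
- **(A2)** Non-emptiness of alternating parity tree automata is decidable in exponential time. An accepted regular tree, if there is an accepted tree, can be computed within that time [12, 15].
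- **(A3)** A nondeterministic Büchi automaton with $n$ states can be converted in exponential time into a deterministic Rabin automaton with $2^{O(n\log n)}$ states and $O(n)$ pairs [19].
- **(A4)** Deciding whether the protagonist has a strategy winning all plays is ExpTime-hard, already for reachability objectives [10, 18].

## 3 Chains against an oblivious antagonist

### 3.1 Uncountably long chains of strategies

**Example 4.** In *matching pennies* we have $A=E=O=\{0,1\}$, and the protagonist observes the antagonist's move after each round. Two states record whether her last action matched his last move. She wins if she errs only finitely often. The antagonist is oblivious, so his strategies are the sequences $x\in\{0,1\}^\omega$.

**Lemma 5.** *In matching pennies, every $W(\sigma)$ is countable, and every countable subset of $\{0,1\}^\omega$ is contained in some $W(\sigma)$.*

*Proof.* Given $\sigma$, a sequence $x$ is determined by the set of rounds in which $\sigma$ errs against it. This proves the first claim.

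Given $x_0,x_1,\dots$, play according to the first $x_i$ consistent with the observations so far, if there is one. Against $x_j$, each error increases the index $i$, which never exceeds $j$. ∎

**Theorem 6.** *For matching pennies against an oblivious antagonist, the following are equivalent:*

1. *The continuum hypothesis holds.*
2. *Every chain is below a maximal chain.*
3. *Every strategy is below a maximal chain.*
4. *There is a maximal chain.*

*Proof.* Assume 1, and enumerate $\{0,1\}^\omega$ as $(x_\alpha)_{\alpha<\omega_1}$. By Lemma 5 we can recursively choose $\tau_\alpha$ with
$$W(\tau_\alpha)\supseteq\{x_\alpha\}\cup\bigcup_{\beta<\alpha}W(\tau_\beta).$$
Each $W(\sigma)$ is countable, and hence contained in some $W(\tau_\alpha)$. The chain $(\tau_\alpha)$ is thus above every chain, which gives 2. Clearly 2 implies 3, and 3 implies 4.

Assume 4, and let $(\sigma_\alpha)_{\alpha<\gamma}$ be a strictly increasing maximal chain. The countable set $W(\sigma_\alpha)$ has at least $|\alpha|$ elements, so $\gamma\le\omega_1$. Suppose that some $x$ belongs to no $W(\sigma_\alpha)$. Choose $\tau_\alpha$ for $\alpha<\gamma$ with
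$$W(\tau_\alpha)\supseteq\{x\}\cup W(\sigma_\alpha)\cup\bigcup_{\beta<\alpha}W(\tau_\beta).$$
This chain is above $(\sigma_\alpha)$, and $\tau_0$ is below no $\sigma_\alpha$, contradicting maximality. Thus $\{0,1\}^\omega$ is a union of at most $\aleph_1$ countable sets. ∎

### 3.2 Directed sets of strategies

Zorn's Lemma puts every strategy in a maximal directed set. Some form of choice is unavoidable here.

**Proposition 7.** *There are a reachability game with an oblivious antagonist and a strategy $\sigma$ such that every maximal directed set containing $\sigma$ defines a non-principal ultrafilter on $\mathbb N$.*

*Proof.* The protagonist observes nothing and outputs bits. We write $\sigma_X$ for the strategy that outputs $1$ in the rounds belonging to $X$. The antagonist picks one of two tests and may trigger it in some round $t$. The first is passed if $t\notin X$, the second if $X$ has an element greater than $t$. The protagonist wins upon passing a test. For infinite $X$, we have $\sigma_X\preceq\sigma_Y$ if and only if $Y$ is an infinite subset of $X$.

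Let $D$ be a maximal directed set containing $\sigma_{\mathbb N}$, and put $U=\{X\text{ infinite}\mid\sigma_X\in D\}$. As $D$ is directed and downward closed, $U$ is a filter, and the $\sigma_X$ with $X\in U$ are cofinal in $D$.

If $Y$ meets every $X\in U$ in an infinite set, then $D\cup\{\sigma_{X\cap Y}\mid X\in U\}$ is directed, so $Y\in U$. For any $Y$, this applies to $Y$ or to its complement. Hence $U$ is an ultrafilter without finite members. ∎

If ZF is consistent, so is ZF with dependent choice and the statement that all sets of reals have the Baire property [20]. Non-principal ultrafilters lack that property, so ZF with dependent choice cannot prove that such a set $D$ exists.

### 3.3 Chains of finite memory strategies

**Proposition 8.** *Matching pennies against an oblivious antagonist has no maximal uniform chain. Moreover, a strategy dominating all strategies with $m$ states needs at least $2^m$ states.*

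*Proof.* For each $w\in\{0,1\}^m$, some strategy with $m$ states wins against $w^\omega$. Suppose that a finite automaton wins against $w^\omega$. After some number of rounds divisible by $m$, it is in a state from which it outputs $w^\omega$ when fed its own outputs. This state determines $w$, which gives the lower bound.

Any two finite memory strategies have a finite memory upper bound: simulate both, follow one of them, and switch to the other after each error. By Lemma 2, a maximal uniform chain would therefore be cofinal among all finite memory strategies. Every $w^\omega$ would be won by one of its members.

Along any play, however, a parameterized automaton eventually behaves as $\mathcal M_1$ or as $\mathcal M_2$. The argument above would give $|\mathcal M_1|+|\mathcal M_2|\ge2^m$ for all $m$. ∎

**Observation 9.** *For every non-injective signal map there is a game satisfying the conclusions of Theorem 6 and Proposition 8.*

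*Proof.* Use two actions with the same signal as $0$ and $1$, and let all other actions lose immediately. Whether $\sigma$ wins depends only on the sequence that the antagonist plays in response to that constant signal. Replacing the other actions by $0$ can only enlarge $W(\sigma)$. The proofs above now apply unchanged. ∎

## 4 Monitored games

From now on $\mathcal G$ is monitored, unless stated otherwise.

### 4.1 Dominance in monitored games

For $X\subseteq Q$, let $X\cdot ao$ be the set of $q'$ such that $\delta(q,a,e)=(o,q')$ for some $q\in X$ and $e\in E$. Put $B(\varepsilon)=B_0$ and $B(hao)=B(h)\cdot ao$. A *node* is a word $h\in(AO)^*$ with $B(h)\neq\emptyset$. Lengths and prefixes are counted in whole rounds. A strategy *reaches* $h$ if it prescribes all the actions in $h$.

If $\sigma$ reaches $h$, we consider the plays that continue according to $\sigma$ after $h$, and define
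$$S(h,\sigma)=\{q\in B(h)\mid\text{all such plays from }q\text{ are won}\},$$
$$P(h,\sigma)=\{q\in B(h)\mid\text{some such play from }q\text{ is won}\}.$$
These sets take the place of antagonistic and cooperative values. We call the pair the *value* of $\sigma$ at $h$, and order values by componentwise inclusion.

**Lemma 10.**

1. *If $\sigma\preceq\tau$ and both reach $h$, then the value of $\sigma$ at $h$ is at most that of $\tau$. If also $\sigma(h)\neq\tau(h)$, then $P(h,\sigma)\subseteq S(h,\tau)$.*
2. *Let $H$ be a set of nodes reached by both $\sigma$ and $\tau$. Suppose that the two strategies agree until a node of $H$ is met, and that $P(h,\sigma)\subseteq S(h,\tau)$ for all $h\in H$. Then $\sigma\preceq\tau$.*

*Proof.* For 1, note that the antagonist can lead both strategies through $h$ to any $q\in B(h)$. If $q\in P(h,\sigma)$, he can continue so that $\sigma$ wins. Then $\tau$ wins too, and so $q\in P(h,\tau)$. If $q\notin S(h,\tau)$, he can continue so that $\tau$ loses, and so $q\notin S(h,\sigma)$.

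If $\sigma(h)\neq\tau(h)$, he sees which action is played and can combine the two continuations in one strategy. A state in $P(h,\sigma)\setminus S(h,\tau)$ would then contradict $\sigma\preceq\tau$.

For 2, fix an antagonist strategy against which $\sigma$ wins. The two plays coincide forever, or up to a node $h\in H$. In the latter case the state at $h$ lies in $P(h,\sigma)\subseteq S(h,\tau)$. ∎

### 4.2 Limits of chains

The strategies in Example 1 converge to waiting forever, which wins nothing. This limit forgets that every member of the chain wins from $v$ as long as it has not fired. We record such information as a promise.

**Definition 11.** A *plan* $\lambda$ consists of a set $T$ of nodes, divided into *inner nodes* and *leaves*, an action $\pi(h)$ for each inner node, and a set $g(h)\subseteq B(h)$ of *promised* states for each $h\in T$. We require that:

- $T$ consists of $\varepsilon$ and all nodes $h\pi(h)o$ with $h$ inner;
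- promises persist, that is, $g(h)\cdot\pi(h)o\subseteq g(h\pi(h)o)$ for all these nodes.

An infinite branch of $T$ is *bad* if some lost play starts at a node $h$ of the branch, in a state of $g(h)$, and runs along the branch. Otherwise it is *good*. A set of nodes is *safe* if it is prefix-closed, consists of inner nodes, and contains no bad branch.

The nodes at which $\sigma$ hopes for more than is promised form the set
$$L(\sigma)=\{h\in T\mid\sigma\text{ reaches }h\text{ and }P(h,\sigma)\not\subseteq g(h)\}.$$
This set is prefix-closed. Indeed, if $\sigma$ reaches $hao\in T$, then $P(hao,\sigma)\subseteq P(h,\sigma)\cdot ao$, and promises persist.

**Definition 12.** A strategy $\sigma$ *conforms* to $\lambda$ if $L(\sigma)$ is safe and $\sigma$ agrees with $\pi$ on $L(\sigma)$. Let $J(\lambda)$ be the set of conforming strategies. The plan is *feasible* if every $h\in T$ has a *witness*, that is, a strategy $\theta^h\in J(\lambda)$ that reaches $h$ and satisfies $S(h,\theta^h)\supseteq g(h)$.

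Fix a feasible plan and a choice of witnesses. The *border* $\partial K$ of a safe set $K$ consists of the prefix-minimal nodes of $T\setminus K$. Let $\sigma_K$ be the strategy that plays $\pi$ on $K$ and continues as $\theta^h$ from each $h\in\partial K$.

**Lemma 13.** *If $\lambda$ is feasible and $K$ is safe, then $\sigma_K$ belongs to $J(\lambda)$ and dominates every $\sigma\in J(\lambda)$ with $L(\sigma)\subseteq K$. In particular, $J(\lambda)$ is directed.*

*Proof.* A node of $L(\sigma_K)\setminus K$ extends some $h\in\partial K$ and belongs to $L(\theta^h)$. It is therefore inner, and $\sigma_K$ plays $\pi$ there. A branch of $L(\sigma_K)$ lies in $K$ or in a single $L(\theta^h)$, so it is good. Thus $\sigma_K$ conforms.

Next, $g(h)\subseteq S(h,\sigma_K)$ for all $h\in K\cup\partial K$. A play from a promised state either stays in $K$, and is won because its branch is good, or meets the border in a promised state, and is won by the witness.

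Now let $\sigma$ conform with $L(\sigma)\subseteq K$. Both strategies play $\pi$ on $L(\sigma)$. Every $h\in\partial L(\sigma)$ lies in $K\cup\partial K$, and hence
$$P(h,\sigma)\subseteq g(h)\subseteq S(h,\sigma_K).$$
Lemma 10(2) gives $\sigma\preceq\sigma_K$. Directedness follows because the union of two safe sets is safe. ∎

Conversely, we associate a plan with any directed set $D$, called its *limit*. We build $T$ from the root, maintaining that all large members of $D$ reach each given node of $T$.

Let $h\in T$. There are finitely many values, so by Lemma 10(1) all large members have the same value $(g(h),c(h))$ at $h$. If $g(h)=c(h)$, we make $h$ a leaf. Otherwise we make it inner. In that case all large members play the same action $\pi(h)$, because a change of action would force $c(h)\subseteq g(h)$. Promises persist, since $S(h,\tau)\cdot ao\subseteq S(hao,\tau)$ whenever $\tau$ reaches $hao$.

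By comparison with a large upper bound, every member of $D$ that reaches $h\in T$ has value at most $(g(h),c(h))$ there.

**Lemma 14.** *The limit $\lambda$ of a directed set $D$ is feasible, and $D\subseteq J(\lambda)$.*

*Proof.* Let $\sigma\in D$ and $h\in L(\sigma)$. As $P(h,\sigma)\subseteq c(h)$, the node $h$ is inner. Take a large $\tau\in D$ above $\sigma$, so that $\tau$ reaches $h$, plays $\pi(h)$, and has $S(h,\tau)=g(h)$.

At any $k\in L(\sigma)$ reached by $\tau$ we have $S(k,\tau)\subseteq g(k)$, so $P(k,\sigma)\not\subseteq S(k,\tau)$. Lemma 10(1) gives $\tau(k)=\sigma(k)$. By induction, $\tau$ agrees with $\sigma$ on all of $L(\sigma)$.

In particular, $\sigma(h)=\pi(h)$. Moreover, a play that starts at $h$ in $g(h)$ and runs along a branch of $L(\sigma)$ is a play of $\tau$, and so it is won. Since $h$ was arbitrary, $\sigma$ conforms.

Finally, for each $h\in T$, all large members of $D$ are witnesses. ∎

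The long chains of Theorem 6 cannot occur in this setting.

**Corollary 15.** *In a monitored game, every chain has a countable cofinal subchain.*

*Proof.* For each node of the limit, choose a member of the chain from which on that node is reached with its limit value and, if it is inner, its limit action. Suppose that these countably many members are not cofinal. Then some member $\sigma$ is above all of them. Any member $\tau\succeq\sigma$ agrees with $\sigma$ on inner nodes, and $P(h,\tau)=g(h)=S(h,\sigma)$ at leaves. By Lemma 10(2), $\tau\preceq\sigma$, so $\{\sigma\}$ is cofinal. ∎

We give the set of branches its usual topology, in which branches are close if they share a long prefix.

**Theorem 16.** *In a monitored game the following hold.*

1. *The maximal directed sets are exactly the inclusion-maximal sets of the form $J(\lambda)$ with $\lambda$ feasible.*
2. *The maximal chains are exactly the chains that are cofinal in a maximal directed set.*
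3. *For a maximal directed set $D$, the following are equivalent:*
   - *(a) $D$ has a cofinal chain;*
   - *(b) the bad branches of the limit of $D$ form a closed set;*
   - *(c) $D=J(\lambda)$ for some feasible $\lambda$ whose bad branches form a closed set.*

*Proof.* Item 1 follows from Lemmas 13 and 14. In particular, a maximal directed set equals $J(\lambda)$ for its own limit $\lambda$. This also shows that (b) implies (c).

For 2, let $C$ be a maximal chain. By Corollary 15 and Lemma 2, every directed set containing $C$ lies in the downward closure of $C$. That closure is therefore a maximal directed set. Conversely, let $C$ be cofinal in a maximal directed set $D$, and let $C\sqsubseteq C'$. Then $D\cup C'$ is directed, so $C'\subseteq D$ and $C'\sqsubseteq C$.

*(c) implies (a).* Let $K_n$ consist of the inner nodes of length less than $n$, together with the inner nodes whose prefix of length $n$ lies on no bad branch. This set is safe.

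Every safe $K$ is contained in some $K_n$. Otherwise $K$ has nodes of every length that lie on bad branches. König's Lemma then gives a branch of $K$ that is a limit of bad branches, and hence is bad.

By Lemma 13, the strategies $\sigma_{K_n}$ are cofinal in $D$. A directed set with a countable cofinal subset has a cofinal chain.

*(a) implies (b).* Let $\lambda$ be the limit of $D$, so that $D=J(\lambda)$. By Corollary 15, $D$ has a cofinal sequence $(\sigma_n)$. Choose each witness $\theta^h$ to be a large member of $D$, so that $P(h,\theta^h)=c(h)$.

Suppose that a good branch $\beta$ is a limit of bad branches $\beta_n$. We may assume that they leave $\beta$ at strictly increasing depths. As $L(\sigma_n)$ is safe, we can pick a node $u_n$ on $\beta_n$ that is neither on $\beta$ nor in $L(\sigma_n)$.

Let $K$ consist of the prefixes of $\beta$ and the strict prefixes of all the $u_n$. Its only infinite branch is $\beta$, so it is safe. Each $u_n$ is an inner node in $\partial K$. Hence $P(u_n,\sigma_K)=c(u_n)\not\subseteq g(u_n)$, that is, $u_n\in L(\sigma_K)$.

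By cofinality, $\sigma_K\preceq\sigma_n$ for some $n$. We show by induction that every prefix $h$ of $u_n$ is in $L(\sigma_n)$. If the strict prefixes of $h$ are, then $\sigma_n$ plays $\pi$ on them and reaches $h$. Then $P(h,\sigma_n)\supseteq P(h,\sigma_K)$, and the latter is not contained in $g(h)$. We obtain $u_n\in L(\sigma_n)$, a contradiction. ∎

**Example 17.** In Example 1, the set of all strategies is directed. Its limit waits forever and promises $v$ after the first round. The only branch is bad, and $(s_t)$ is a maximal chain.

As in [4], let us now add a visible initial loop, which the antagonist may leave at any time. Firing during the loop loses. The set of all strategies is still directed, but its limit has one bad branch for each time of leaving. These converge to the branch that stays in the loop, where nothing is promised. This game has no maximal chain at all.

### 4.3 Maximal uniform chains

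We now construct a plan with a finite description above a given finite memory strategy $\sigma$. Call $X\subseteq Q$ *winnable* if a single strategy wins all plays from all states of $X$. Every subset of a set $S(h,\tau)$ is winnable.

**Lemma 18.** *For $X\subseteq B\subseteq Q$, one can decide in exponential time whether $X$ is winnable. If it is, one can compute within that time a finite memory strategy $\tau^{B,X}$ with the following property. In the game started from $B$, its value $(S,P)$ is maximal among the values of arbitrary strategies that win all plays from $X$, and $X\subseteq S$. Moreover, if $P$ is winnable then $S=P$.*

*Proof.* Regard strategies as $A$-labelled trees with directions $O$. For $Y,Y'\subseteq B$, an alternating parity tree automaton of polynomial size checks that the value is at least $(Y,Y')$. It follows all plays from each state of $Y$, and one play from each state of $Y'$. Using (A2), find a maximal achievable pair with $X\subseteq Y$ and a regular tree achieving it.

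If $P$ is winnable, some strategy has value at least $(P,P)$. Maximality then gives $S=P$. ∎

Consider the following procedure, which starts at the root with $\sigma$ as its *current strategy*. On arriving at a node $h$, it performs two steps.

1. Let $X$ be the $P$-component of the value of the current strategy at $h$. If $X$ is winnable, call $h$ a *restart*, and replace the current strategy by $\tau^{B(h),X}$, started at $h$.
2. If the $P$-component is now not winnable, call $h$ *inner*, play the action $\pi(h)$ of the current strategy, and continue at the children. Otherwise call $h$ a *leaf*, and follow the current strategy forever.

Let $T$ be the set of inner nodes and leaves. Each leaf is a restart, and by Lemma 18 the current strategy has $S=P$ there. Let $r(h)$ count the restarts among the prefixes of $h$, including $h$ itself.

Let $\sigma^j$ follow the procedure, but perform only the first $j$ restarts on each play. This strategy has finite memory, and $\sigma^0=\sigma$. Lemma 10(2), applied to the set of $(j+1)$-th restarts, gives $\sigma^j\preceq\sigma^{j+1}$. Note that $\sigma^{r(h)}$ reaches $h$ and continues from there as the current strategy.

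The next lemma is the key to maximality: after one further round of restarts, no improvement can change the value at $h$.

**Lemma 19.** *Let $h\in T$ and $\tau\succeq\sigma^{r(h)+1}$. Then $\tau$ reaches $h$, plays $\pi(h)$ if $h$ is inner, and has the same value at $h$ as $\sigma^{r(h)+1}$.*

*Proof.* Put $j=r(h)+1$, and consider the nodes $k\in T$ with $r(k)\le j$. For each of them, $\tau\succeq\sigma^{r(k)}$.

If $k$ is inner, then $P(k,\sigma^{r(k)})$ is not winnable. So if $\tau$ reaches $k$, Lemma 10(1) forces $\tau(k)=\pi(k)$. By induction, $\tau$ reaches all the nodes under consideration.

If $k$ is a restart, the value of $\tau$ at $k$ is at least that of the strategy $\tau^{B(k),X}$ installed there. By maximality they are equal. This settles the case where $h$ is a leaf.

If $h$ is inner, every play of $\tau$ from $h$ follows $\pi$, either forever without another restart, or until the next restart $k$, where $r(k)=j$. Thus $q\in S(h,\tau)$ if and only if all plays of the first kind from $q$ are won, and all those of the second kind arrive in $S(k,\tau)$. Likewise, $q\in P(h,\tau)$ if and only if some play of the first kind from $q$ is won, or some play of the second kind arrives in $P(k,\tau)$. Neither condition depends on the choice of $\tau\succeq\sigma^j$. ∎

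Let $\lambda$ be the limit of the chain $(\sigma^j)$. By Lemma 19, it has the actions $\pi$ and the promises $g(h)=S(h,\sigma^{r(h)+1})$. Its inner nodes and leaves are those of the procedure: at the former $c(h)$ is not winnable while $g(h)$ is, and at the latter the two coincide. The same lemma shows that every directed set containing all $\sigma^j$ has this very limit. With Lemma 14 we obtain:
$$\text{every directed set containing all }\sigma^j\text{ is contained in }J(\lambda).\tag{$*$}$$

We use the witnesses $\theta^h=\sigma^{r(h)+1}$.

**A finite description of the plan.** The *configuration* at $h\in T$ consists of $B(h)$ and the automaton state of the current strategy after step 1. Let $N$ be the number of pairs of a subset of $Q$ and a state of $\sigma$ or of some $\tau^{B,X}$. It is at most exponential in the input size. A configuration and an observation determine the next configuration.

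From $h$ onwards, $\theta^h$ is realized by one fixed automaton with $2N$ states, which records a configuration and whether a restart is still allowed. Its starting state depends only on the configuration at $h$, and therefore so does $g(h)$. All the required values are found by searching for won or lost plays in products of these automata with $\mathcal G$. This takes exponential time.

A nondeterministic Büchi automaton with $O(|Q|^2)$ states recognizes the bad branches. It reads the triples $(g(h),\pi(h),o)$ along a branch, and at some point guesses a promised state and a lost play from it. Determinize it by (A3), and take the product with the configurations. We obtain a deterministic automaton $\mathcal D$ with an exponential number $R$ of states and with $O(|Q|^2)$ Rabin pairs $(U_i,V_i)$.

Introduce one counter per pair, which is reset on entering $V_i$ and incremented on entering $U_i\setminus V_i$. A branch is then bad exactly when some counter is incremented infinitely often and reset only finitely often.

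**Lemma 20.** *Let $\rho\in J(\lambda)$ reach $h$, and suppose that from $h$ onwards it is realized by an automaton with $m$ states. On a path in $L(\rho)$ starting at $h$, no counter is incremented more than $mR$ times without being reset.*

*Proof.* For nodes of $T$ that extend $h$ and are reached by $\rho$, membership in $L(\rho)$ is determined by the state of $\rho$ together with the state of $\mathcal D$. If the bound fails, two increments of one counter, with no reset between them, lead to the same pair of states. Repeating the segment between them forever yields a bad branch in $L(\rho)$. ∎

**Theorem 21.** *Given a monitored game and a finite memory strategy $\sigma$, one can compute in exponential time a parameterized automaton with $O(|Q|^2)$ counters that realizes a maximal uniform chain $(\tau_n)$ above $\sigma$. Moreover:*

1. *the chain is contained in exactly one maximal directed set $J$ of arbitrary strategies;*
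2. *$\tau_m$ dominates every member of $J$ that has $m$ states.*

*Proof.* Let $K_n$ be the set of inner nodes $h$ such that all counters stay below $n$ up to and including $h$. Some counter is unbounded on every bad branch, so $K_n$ is safe. Put
$$b=2NR+1,\qquad\tau_n=\sigma_{K_{bn}}.$$
By Lemma 13, $\tau_n\in J(\lambda)$.

*The sequence is a chain.* A node of $L(\tau_n)$ either belongs to $K_{bn}$, or extends a border node $h$ and belongs to $L(\theta^h)$. At $h$ the counters are at most $bn$. By Lemma 20 they remain at most $bn+2NR$ beyond $h$ within $L(\theta^h)$. Hence $L(\tau_n)\subseteq K_{b(n+1)}$, and Lemma 13 gives $\tau_n\preceq\tau_{n+1}$.

*It dominates the finite memory members of $J(\lambda)$.* Let $\rho\in J(\lambda)$ have $m$ states. By Lemma 20 the counters are at most $mR<bm$ on $L(\rho)$, so $\rho\preceq\tau_m$. In particular, $\sigma$ and all $\sigma^j$ are below the chain.

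*It is maximal.* Let $D$ be a directed set containing all $\tau_n$. Adding the $\sigma^j$ keeps it directed, so $D\subseteq J(\lambda)$ by $(*)$. This proves items 1 and 2 with $J=J(\lambda)$. If $D$ consists of finite memory strategies, the chain is cofinal in $D$. By Lemma 2 it is maximal among chains of finite memory strategies.

*It is uniform.* The automaton $\mathcal M_1$ runs $\mathcal D$ and plays $\pi$. It stores the remainders modulo $b$ of the counter values in its state, and their quotients in its actual counters. After a leaf it follows the current strategy without further counter operations. The automaton $\mathcal M_2$ is the one realizing the witnesses, entered at the current configuration. With parameter $n$, this realizes $\tau_n$. The remainders multiply the number of states by $b^{O(|Q|^2)}$, so the whole construction takes exponential time. ∎

For fixed $\mathcal G$ and $\sigma$, the strategy $\tau_m$ has polynomially many states in $m$. Item 2 thus contrasts with the exponential bound of Proposition 8. Together with Observation 9, the theorem gives our dichotomy.

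**Corollary 22.** *A signal map $s$ is injective if and only if, in every game with signal map $s$, every finite memory strategy is below a maximal uniform chain. If $s$ is not injective, some game with signal map $s$ has a maximal chain exactly when the continuum hypothesis holds.*

### 4.4 Algorithmic properties

We first show that the complexity in Theorem 21 is inherent in the problem.

**Proposition 23.** *Computing a parameterized automaton that realizes a maximal uniform chain above a given finite memory strategy is ExpTime-hard, already for monitored reachability games.*

*Proof.* We reduce from (A4). Add a new initial state $q_0$. One action enters the given game, and every other action lets the antagonist choose between a win and a loss. Let $\sigma$ be a one-state strategy that does not enter.

Suppose that the given game can be won. Then a finite memory strategy wins all plays of the new game, and dominates every strategy. The large members of any maximal uniform chain must also win all plays, so they enter.

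Otherwise $P(\varepsilon,\sigma)=\{q_0\}$ is not winnable. By Lemma 10(1), no strategy above $\sigma$ enters.

For all parameters $n\ge1$, the first action is the label of the initial state of $\mathcal M_1$. Reading that label decides the given game. ∎

Statements about maximal chains quantify over sets of strategies, so Rabin's theorem does not apply to them directly. Theorem 16 replaces those sets by labelled trees.

**Theorem 24.** *For a monitored game, the feasible plans $\lambda$ for which $J(\lambda)$ is a maximal directed set form an effectively regular tree language. The following questions about chains of arbitrary strategies are decidable:*

1. *Is there a maximal chain?*
2. *Is a given finite memory strategy below a maximal chain?*
3. *Is every strategy below a maximal chain?*

*Proof.* Strategies and plans are labellings of the tree $(AO)^*$ by finite alphabets. The labelling $B$ is MSO-definable, as is any given finite memory strategy. A play from a node is a branch labelled by states and moves, and being won is an MSO property. Hence $q\in S(h,\sigma)$, $q\in P(h,\sigma)$ and badness of a branch are MSO-definable. So are $\sigma\in J(\lambda)$ and feasibility.

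By Theorem 16(1), maximality of $J(\lambda)$ says that $J(\lambda)\subseteq J(\lambda')$ implies $J(\lambda')\subseteq J(\lambda)$ for all feasible $\lambda'$. This is an MSO formula. Closedness says that a branch is bad whenever each of its nodes lies on a bad branch, which is again an MSO formula.

By items 2 and 3 of Theorem 16, $\sigma$ is below a maximal chain if and only if $\sigma\in J(\lambda)$ for some feasible $\lambda$ satisfying these two formulas. All claims now follow from (A1). ∎

## 5 Conclusions and outlook

When actions are observed, maximal uniform chains supply a rational behaviour above every finite memory strategy in every finite parity game, including games without admissible strategies. When two actions cannot be told apart, such a description may not exist, and the existence of a maximal chain can be independent of ZFC. It is thus the information of the antagonist that limits the approach of [4].

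Several questions remain. We have not determined the least number of counters needed in Theorem 21, nor the exact complexity of the problems in Theorem 24. Our proofs use pure strategies and finitely many values, and do not cover randomization or mean-payoff objectives. It would also be useful to recognize the individual games with an oblivious antagonist in which maximal uniform chains do suffice.

## References

[1] S. Almagor and O. Kupferman. Good-enough synthesis. *CAV*, 2020.

[2] R. Arens. A topology for spaces of transformations. *Annals of Mathematics* 47, 1946.

[3] N. Basset, G. Geeraerts, J.-F. Raskin and O. Sankur. Admissibility in concurrent games. *ICALP*, 2017.

[4] N. Basset, I. Jecker, A. Pauly, J.-F. Raskin and M. Van den Bogaard. Beyond admissibility: Dominance between chains of strategies. *CSL*, 2018. arXiv:1805.11608.

[5] J. Bernet, D. Janin and I. Walukiewicz. Permissive strategies: from parity games to safety games. *RAIRO Theoretical Informatics and Applications* 36, 2002.

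[6] D. Berwanger. Admissibility in infinite games. *STACS*, 2007.

[7] R. Brenguier, A. Pauly, J.-F. Raskin and O. Sankur. Admissibility in games with imperfect information. *CONCUR*, 2017.

[8] R. Brenguier, G. A. Pérez, J.-F. Raskin and O. Sankur. Admissibility in quantitative graph games. *FSTTCS*, 2016. arXiv:1611.08677.

[9] R. Brenguier, J.-F. Raskin and O. Sankur. Assume-admissible synthesis. *Acta Informatica* 54, 2017.

[10] K. Chatterjee, L. Doyen, T. A. Henzinger and J.-F. Raskin. Algorithms for omega-regular games with imperfect information. *Logical Methods in Computer Science* 3(3), 2007.

[11] W. Damm and B. Finkbeiner. Does it pay to extend the perimeter of a world model? *FM*, 2011.

[12] E. A. Emerson and C. S. Jutla. The complexity of tree automata and logics of programs. *SIAM Journal on Computing* 29, 1999.

[13] O. Finkel and S. Todorčević. The isomorphism relation between tree-automatic structures. *Central European Journal of Mathematics* 8, 2010.

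[14] E. M. Gold. Language identification in the limit. *Information and Control* 10, 1967.

[15] D. E. Muller and P. E. Schupp. Simulating alternating tree automata by nondeterministic automata. *Theoretical Computer Science* 141, 1995.

[16] A. Pauly. Parameterized games and parameterized automata. *GandALF*, 2018. arXiv:1809.03093.

[17] M. O. Rabin. Decidability of second-order theories and automata on infinite trees. *Transactions of the AMS* 141, 1969.

[18] J. H. Reif. The complexity of two-player games of incomplete information. *Journal of Computer and System Sciences* 29, 1984.

[19] S. Safra. On the complexity of ω-automata. *FOCS*, 1988.

[20] S. Shelah. Can you take Solovay's inaccessible away? *Israel Journal of Mathematics* 48, 1984.
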